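# A Square-Root Threshold for Agreement on the Auxiliary Point in Byzantine-Resilient Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance filter protects multi-dimensional distributed optimization against Byzantine agents by discarding the states that lie furthest from an auxiliary point. Each agent holds its own copy of this point, and existing guarantees require the error $\varepsilon[k]$ in these copies to be negligible compared with the step-size $\eta[k]$. In this paper, we determine how much agreement is needed. On every $(2F+1)$-robust network and in every dimension $d\ge2$, the threshold is $\varepsilon[k]\asymp\sqrt{\eta[k]}$. Below it, the known convergence region is retained without loss. At the threshold, the worst-case radius grows linearly in $\varepsilon^2[k]/\eta[k]$. Above it, an $F$-local set of adversaries can drive every regular agent to infinity, whatever the cost functions are. In particular, an arbitrarily small fixed error can be fatal. We compute the worst-case escape rate on complete graphs, to leading order in the fraction of adversaries. We also show that the square-root tolerance fails on a $2F$-robust network, and that boundedness requires no agreement at all when $d=1$ or when a min-max filter is added.

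## 1 Introduction

In distributed optimization, agents exchange estimates over a network in order to minimize the average of their cost functions. A Byzantine agent may send arbitrary values, which in general rules out exact minimization. The usual goal is therefore convergence to a bounded region containing the true minimizer. For functions of one variable, this is achieved by trimming extreme values [4, 5].

For general convex functions of several variables, Kuwaranancharoen, Xin and Sundaram [1, 2] introduced a *distance filter*, under which each agent discards the $F$ states furthest from an *auxiliary point*. The paper [2] assumes that all regular agents hold exactly the same auxiliary point. Since resilient consensus [6] provides this only in the limit, the paper [1] runs the consensus protocol forever, alongside the optimization. It treats two algorithms. The first combines the distance filter with a min-max filter and uses a $((2d+1)F+1)$-robust network. The second has only the distance filter and uses a $(2F+1)$-robust network.

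In [1, Proposition 4.17], an error $\varepsilon[k]$ in the auxiliary points is charged as an outward displacement of $2\varepsilon[k]$ per iteration. A gradient step has length $O(\eta[k])$, so this estimate cannot accommodate errors of larger order than $\eta[k]$. The framework of [3] also uses an additive charge, which must vanish while the step-size stays constant. Other work treats imprecise observation of the states [7], or validity conditions defined by enclosing balls [8, 9]. We know of no work that asks how closely the agents must agree on the center of the filter, or whether they must agree at all.

In this paper, we answer that question. The table shows the largest order of error under which the states are guaranteed to remain bounded.

| Filters | Robustness | Dimension | Tolerable error |
|---|---|---|---|
| distance | $2F+1$ | $d\ge2$ | $O(\sqrt{\eta[k]})$, sharp on every such network |
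| distance | $2F+1$ | $d=1$ | any bounded error |
| distance and min-max | $(2d+1)F+1$ | any | any bounded error |
| distance | $2F$ | any | $10\,\eta[k]$ can already be too large |

First, we replace the charge of order $\varepsilon$ by a charge of order $\varepsilon^2$. An adversary can profit from the error only when states differ, and averaging different states pulls them strictly inside a Euclidean ball. Robustness ensures that every such profit is matched by a recent loss. Second, we give an attack that attains the same order. Third, we show that the perpetual consensus protocol of [1] can be stopped early in the first algorithm at an arbitrarily small cost, whereas stopping it in the second can cause divergence.

Our proofs use several known ideas: the contraction argument for robust graphs [4, 6], the loss of variance under averaging [10], and the existence of common ancestors in products of rooted graphs [11]. The attack resembles McKelvey's agenda manipulation [12], in which voters with different ideal points are led arbitrarily far from all of them (see also [13]). We use no result from voting theory.

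Section 2 fixes the model, and Section 3 recalls the algorithms and works through an example. Section 4 states the results, Section 5 discusses them, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Mathematical Notation and Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm, $x^{(\ell)}$ for the $\ell$-th component of $x$, and $\mathcal B(y,r)$ for the closed ball with center $y$ and radius $r$. We set $a^+=\max\{a,0\}$ and $\operatorname{diam}\emptyset=0$.

### 2.1 Graph Theory

The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ on $N\ge2$ nodes, without self-loops. The in-neighbors of $v_i$ form the set $\mathcal N_i$.

**Definition 2.1** ([6]). A set $\mathcal S\subseteq\mathcal V$ is *$r$-reachable* if $|\mathcal N_i\setminus\mathcal S|\ge r$ for some $v_i\in\mathcal S$. The graph is *$r$-robust* if, of any two disjoint nonempty sets of nodes, at least one is $r$-reachable.

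The complete graph is $(2F+1)$-robust exactly when $N\ge4F+1$.

### 2.2 Adversarial Behavior

The Byzantine agents form a set $\mathcal A\subsetneq\mathcal V$. They observe the whole system and may send different arbitrary vectors to different neighbors. The regular agents form the set $\mathcal R=\mathcal V\setminus\mathcal A$, and we write $n=|\mathcal R|$. Throughout, $F\ge1$ is an integer.

**Definition 2.2.** The set $\mathcal A$ is *$F$-local* if $|\mathcal N_i\cap\mathcal A|\le F$ for all $v_i\in\mathcal R$. A regular agent is *exposed* if it has a Byzantine in-neighbor.

### 2.3 Problem Formulation

Each regular agent has a convex cost $f_i:\mathbb R^d\to\mathbb R$, and the objective is $f=\frac1n\sum_{v_i\in\mathcal R}f_i$. At time-step $k$, agent $v_i$ holds a state $x_i[k]$ and an auxiliary point $y_i[k]$.

We do not prescribe how the auxiliary points are produced. We fix any reference point $y\in\mathbb R^d$ and measure their error by

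$$\varepsilon[k]:=\max_{v_i\text{ exposed}}\|y_i[k]-y\|,\qquad \bar\varepsilon:=\limsup_k\varepsilon[k],$$

with $\varepsilon[k]=0$ if no agent is exposed. In [1], the point $y$ is the consensus limit $y[\infty]$, and $\varepsilon[k]$ decays exponentially. We ask which sequences $\varepsilon[k]$ preserve the convergence guarantee.

## 3 Resilient Distributed Optimization Algorithms

### 3.1 The Algorithms

The initial states are arbitrary. At each time-step, a regular agent $v_i$ collects its own state and the values sent by its in-neighbors, and performs the following steps from [1].

1. **Distance filter.** Among the values strictly further from $y_i[k]$ than $x_i[k]$ is, discard the $F$ furthest, or all of them if there are fewer than $F$.
2. **Min-max filter.** For each $\ell$, among the remaining values whose $\ell$-th component exceeds $x_i^{(\ell)}[k]$, mark the $F$ with the largest such component, or all of them if there are fewer. Do the same from below. Discard every marked vector.
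3. **Average and descend.** With $\mathcal K_i[k]$ denoting the set of agents whose values are retained, set
$$z_i[k]=\sum_{v_j\in\mathcal K_i[k]}w_{ij}[k]\,x_j[k],\qquad x_i[k+1]=z_i[k]-\eta[k]\,g_i[k],\qquad g_i[k]\in\partial f_i(z_i[k]).$$

**Algorithm 1** performs all three steps, and **Algorithm 2** omits Step 2. Ties are broken arbitrarily. For a Byzantine $v_j$, the symbol $x_j[k]$ denotes the value received by the agent under discussion. Note that $v_i\in\mathcal K_i[k]$ always.

### 3.2 Example of Divergence under Algorithm 2

Take the complete graph with $N\ge4F+1$, with $|\mathcal A|=F$, and with $N-F$ even. Let the retained values receive equal weights, and put $\beta=F/(N-F)<1/3$. Fix $\varepsilon>0$ and give every agent the same cost on $\mathbb R^2$,

$$f_i(x)=|x^{(2)}|+\big(|x^{(1)}|-\varepsilon\big)^+.$$

Half of the regular agents use $(\varepsilon,0)$ as both initial state and fixed auxiliary point, and the other half use $(-\varepsilon,0)$. Both points are exact global minimizers. Let $\eta[k]=c_1/(k+c_2)$ as in [1], with $\eta[0]\le\beta\varepsilon$.

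Suppose the two halves are at $(t,h)$ and $(-t,h)$, where $0<t\le\varepsilon$ and $h\ge0$. The adversaries send $(\varepsilon,\sqrt{h^2+\varepsilon^2})$ to the first half and its mirror image to the second.

An agent in the first half computes three squared distances: $h^2+(\varepsilon-t)^2$ for its own half, $h^2+\varepsilon^2$ for the adversaries, and $h^2+(\varepsilon+t)^2$ for the other half. It therefore discards $F$ states of the other half. The configuration keeps its form, with

$$t[k+1]=\beta(t[k]+\varepsilon),\qquad h[k+1]=(1-\beta)h[k]+\beta\sqrt{h^2[k]+\varepsilon^2}-\eta[k].$$

Convexity of the square gives $h^2[k+1]\le h^2[k]+\beta\varepsilon^2$, so $h[k]=O(\sqrt k)$. Hence the increment

$$h[k+1]-h[k]=\frac{\beta\varepsilon^2}{\sqrt{h^2[k]+\varepsilon^2}+h[k]}-\eta[k]$$

is eventually at least a positive multiple of $k^{-1/2}$. It follows that $h[k]\to\infty$ and $h^2[k+1]-h^2[k]\to\beta\varepsilon^2$. Thus every regular agent escapes, with

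$$\lim_{k\to\infty}\frac{\|x_i[k]\|^2}{k}=\frac{F}{N-F}\,\varepsilon^2.\tag{1}$$

## 4 Assumptions and Main Results

### 4.1 Assumptions

The following assumptions are in force throughout.

**Assumption 4.1.** Each $f_i$ is convex, has a nonempty bounded set of minimizers, and has subgradients of norm at most $L$.

**Assumption 4.2.** The step-sizes are positive and non-increasing, with $\eta[k]\to0$, $\sum_k\eta[k]=\infty$ and $\eta[k+1]/\eta[k]\to1$.

**Assumption 4.3.** The set $\mathcal A$ is $F$-local. The weights in each average sum to one and are at least $\omega>0$. The sequences $y_i[k]$ are bounded.

These assumptions include the setting of [1].

### 4.2 The Region to Which the States Converge

For $t\ge0$, define

$$\rho(t):=\sup\big\{\|x-y\| : \langle g,x-y\rangle\le t\ \text{ for some }v_i\in\mathcal R\text{ and }g\in\partial f_i(x)\big\}.$$

**Lemma 4.4.** *The function $\rho$ is non-decreasing and right-continuous, and $t/L\le\rho(t)\le B(1+t)$ for some constant $B$. The ball $\mathcal B(y,\rho(0))$ contains every minimizer of $f$.*

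The proof is in Appendix A. When $y=y[\infty]$, the radius $\rho(0)$ is at most the convergence radius of [1, Theorem 4.11]. Indeed, [1, Appendix D] shows that $\langle g,x-y\rangle>0$ for every regular subgradient at every point $x$ beyond that radius.

**Theorem 4.5 (Convergence).** *Suppose $\mathcal G$ is $(2F+1)$-robust and the regular agents follow Algorithm 2. Let $C=2n^2(3/\omega)^n$. The following hold for all $v_i\in\mathcal R$, whatever the adversaries do.*

*(i) If $\lambda:=\limsup_k\varepsilon^2[k]/\eta[k]$ is finite, then $\limsup_k\|x_i[k]-y\|\le\rho(C\lambda)$.*

*(ii) In all cases, $\limsup_k\|x_i[k]-y\|^2/k\le2C\bar\varepsilon^2$.*

*On the complete graph with equal weights, both statements hold with*

$$C=\frac{F}{2(N-2F)}\left(1+2\sqrt{\frac{F}{N-3F}}\right)^2.\tag{2}$$

In particular, $\varepsilon[k]=o(\sqrt{\eta[k]})$ suffices for the full guarantee of [1]. The constant $C$ does not depend on $d$, and the auxiliary points may depend on the adversaries' messages.

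### 4.3 A Matching Attack

In this subsection, the sequences $y_i[k]$ are given in advance. We must allow for the possibility that a subgroup of agents protects itself by treating everyone else as faulty.

**Definition 4.6.** A nonempty set $\mathcal S\subseteq\mathcal R$ is *shielded* if it is not $(F+1)$-reachable. For a unit vector $u$, let $P=I-uu^T$ and define

$$\sigma_u[k]:=\min_{\mathcal S\text{ shielded}}\operatorname{diam}\{Py_i[k] : v_i\in\mathcal S\text{ is exposed}\}.$$

The set $\mathcal R$ is always shielded, and $\sigma_u[k]\le2\varepsilon[k]$.

**Theorem 4.7 (Divergence).** *Suppose $\mathcal G$ is $(2F+1)$-robust and the regular agents follow Algorithm 2. Let $T=1+n\lceil3\omega^{-n}\rceil$ and $c=\omega^n/(18T)$, and fix a unit vector $u$.*

*(i) Let $\lambda_u:=\liminf_k\sigma_u^2[k]/\eta[k]$, which may be infinite. If $c\lambda_u>L\bar\varepsilon$, the adversaries can force*

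$$\liminf_k\,\langle u,x_i[k]-y\rangle\ \ge\ \frac{c\lambda_u}{L}-\bar\varepsilon\qquad\text{for all }v_i\in\mathcal R.$$

*(ii) If $\sigma_u[k]\ge\sigma>0$ for all $k$ and $\eta[k]=o(k^{-1/2})$, they can force*

$$\liminf_k\frac{\langle u,x_i[k]-y\rangle}{\sqrt k}\ \ge\ \sqrt{2c}\,\sigma\qquad\text{for all }v_i\in\mathcal R.$$

*This holds for all admissible cost functions, initial states, weights and tie-breaking rules.*

The proof is in Appendix C. Together, the two theorems locate the threshold on every robust network. We set $\rho(\infty)=\infty$.

**Corollary 4.8 (Threshold).** *Let $d\ge2$, let $\mathcal G$ be any $(2F+1)$-robust graph, and let $\mathcal A$ be any inclusion-maximal $F$-local set. Then at least two agents are exposed.*

*Suppose the exposed agents use $y_i[k]=y+\varepsilon[k]e_i$, where $\max_i\|e_i\|=1$ and $\chi:=\operatorname{diam}\{e_i\}>0$. If $\varepsilon^2[k]/\eta[k]\to\lambda\in[0,\infty]$, then under Algorithm 2 every regular agent satisfies*

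$$\frac{c\chi^2}{L}\,\lambda\ \le\ \sup_{\text{attacks}}\ \limsup_k\|x_i[k]-y\|\ \le\ \rho(C\lambda).$$

For auxiliary points that are never updated, we obtain an exact criterion.

**Corollary 4.9 (Fixed auxiliary points).** *Let $d\ge2$, let $\mathcal G$ be $(2F+1)$-robust, and suppose every regular agent is exposed and has a constant auxiliary point. Then the regular states under Algorithm 2 are bounded under every attack if and only if the agents of some shielded set hold identical auxiliary points. Otherwise, all regular states can be driven to infinity.*

For example, on a complete graph with at least one adversary, boundedness requires $N-F$ regular agents to hold exactly the same point. Both corollaries are proved in Appendix D.

### 4.4 When Agreement Is Not Needed

**Theorem 4.10.** *The following hold for all $v_i,v_j\in\mathcal R$, whatever the adversaries do.*

*(i) If $\mathcal G$ is $((2d+1)F+1)$-robust and the regular agents follow Algorithm 1, then $\|x_i[k]-x_j[k]\|=O(\eta[k])$ and*

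$$\limsup_k\|x_i[k]-y\|\le\rho\big(4nL\sqrt d\,\omega^{-n}\,\bar\varepsilon\big).$$

*(ii) If $d=1$, $\mathcal G$ is $(2F+1)$-robust and the regular agents follow Algorithm 2, then, with $C=2n^2(3/\omega)^n$,*

$$\limsup_k|x_i[k]-y|\le\max\{\rho(0),\,8C\bar\varepsilon\}.$$

The proof is in Appendix E.

### 4.5 Proof of the Convergence Theorem

We proceed in three steps. Proposition 4.12 and Lemma 4.13 are proved in Appendix B.

#### 4.5.1 Filtering Step Analysis

The *witness* of $v_i$ at time $k$ is an agent $v_r\in(\mathcal N_i\cap\mathcal R)\cup\{v_i\}$ whose state is furthest from $y_i[k]$. The first assertion below is from [1, proof of Lemma 4.9].

**Lemma 4.11.** *Under either algorithm, every value $b$ retained by $v_i$ satisfies $\|b-y_i[k]\|\le\|x_r[k]-y_i[k]\|$. If $b$ comes from a Byzantine agent, then*

$$\|b-y\|^2-\|x_r[k]-y\|^2\ \le\ 2\langle b-x_r[k],\,y_i[k]-y\rangle\ \le\ 2\varepsilon[k]\,\|b-x_r[k]\|.\tag{3}$$

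*Proof.* Values strictly further from $y_i[k]$ than $x_r[k]$ are Byzantine. There are at most $F$ of them, so all are discarded. For (3), use $\|p-y\|^2=\|p-y_i\|^2+2\langle p-y_i,y_i-y\rangle+\|y_i-y\|^2$ at $p=b$ and $p=x_r[k]$, and note that $v_i$ is exposed. ∎

#### 4.5.2 Bounds on States of Regular Agents

The gain in (3) is linear in $\|b-x_r[k]\|$, while the loss from averaging is quadratic in the spread of the retained values. The difficulty is that the witness may itself have been discarded, so the current average need not lose anything. We therefore attach to each agent a credit $U_i[k]\ge0$ that records earlier losses, and set

$$V_i[k]:=\|x_i[k]-y\|^2+U_i[k],\qquad V[k]:=\max_{v_i\in\mathcal R}V_i[k].$$

The credits appear only in the analysis.

**Proposition 4.12.** *Under the hypotheses of Theorem 4.5, and for either choice of $C$ there, one can choose credits such that for all $v_i\in\mathcal R$ and $k\ge n$,*

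$$\|z_i[k]-y\|^2+2U_i[k+1]\le V[k]+2C\varepsilon^2[k]+4nL\,\varepsilon[k]\,\eta[k-n].\tag{4}$$

#### 4.5.3 Convergence Analysis

Expanding the gradient step gives

$$V_i[k+1]\le\|z_i[k]-y\|^2+U_i[k+1]-2\eta[k]\langle g_i[k],z_i[k]-y\rangle+L^2\eta^2[k].\tag{5}$$

**Lemma 4.13.** *Let $t,R\ge0$ and $\zeta[k]\to0$. Suppose that for all large $k$, each $v_i\in\mathcal R$ satisfies at least one of*

*(a) $\|z_i[k]-y\|^2+2U_i[k+1]\le V[k]+(2t+\zeta[k])\,\eta[k]$,*

*(b) $V_i[k+1]\le R^2+\zeta[k]$.*

*Then $\limsup_k\sqrt{V[k]}\le\max\{\rho(t),R\}$.*

*Proof of Theorem 4.5.* If $\lambda<\infty$, then $\varepsilon[k]\to0$, so the last term of (4) is $o(\eta[k])$. Lemma 4.13 with $t=C\lambda$ and $R=0$ gives (i).

For (ii), convexity gives $\langle g_i[k],z_i[k]-y\rangle\ge\min f_i-f_i(y)$. Hence (4) and (5) yield $V[k+1]\le V[k]+2C\varepsilon^2[k]+o(1)$, and we sum over $k$. ∎

## 5 Discussion

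### 5.1 The Role of Robustness

With an exact common auxiliary point, Lemmas 4.11 and 4.13 (with zero credits) give convergence to $\mathcal B(y,\rho(0))$ on any graph. One might conclude that Algorithm 2 needs robustness only to compute that point. The next result shows that the square-root tolerance also depends on it.

**Proposition 5.1.** *For all $F,d\ge1$ and all admissible step-sizes, there is an instance on a $2F$-robust graph with $\varepsilon[k]=10\,\eta[k]$ in which every regular state under Algorithm 2 diverges.*

*Proof.* Take disjoint sets $\mathcal R_1,\mathcal R_2$ of size $4F$ and $\mathcal A_1,\mathcal A_2$ of size $F$. For $a=1,2$, choose $\mathcal Q_a\subset\mathcal R_a$ of size $F$, and call $\mathcal R_a\cup\mathcal A_a$ side $a$. The in-neighbors of a node on side $a$ are the other nodes of $\mathcal R_a\cup\mathcal Q_{3-a}\cup\mathcal A_{3-a}$. The set $\mathcal A=\mathcal A_1\cup\mathcal A_2$ is $F$-local.

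A set that meets side $a$ and is not $2F$-reachable contains more than half of $\mathcal R_a$. So if two disjoint nonempty sets were both not $2F$-reachable, each would lie within one side. But every node has $2F$ in-neighbors on the opposite side. Hence the graph is $2F$-robust.

Let $f_i(x)=\|x\|$ and $y=0$, use equal weights, and fix a unit vector $e$. Give $\mathcal R_1$ the auxiliary point $\varepsilon[k]e$ and the state $p[k]e$, with $p[0]>0$. The adversaries send $(p[k]+\varepsilon[k])e$ to $\mathcal R_1$. For $\mathcal R_2$, negate all three vectors.

An agent in $\mathcal R_1$ finds its own group at distance $|p-\varepsilon|$, the adversaries at distance $p$, and $\mathcal Q_2$ at distance $p+\varepsilon$. It discards exactly $\mathcal Q_2$. Therefore $p[k+1]=p[k]+\varepsilon[k]/5-\eta[k]=p[k]+\eta[k]$, and $p[k]\to\infty$. ∎

### 5.2 Size of the Constants

On general graphs, $c$ and $C$ are exponentially far apart in $n$. On complete graphs with equal weights, the gap closes. By (1) and (2), the worst-case value of $\limsup_k\|x_i[k]-y\|^2/(\bar\varepsilon^2k)$, for $N-F$ even and $d=2$, lies between

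$$\frac{F}{N-F}\qquad\text{and}\qquad\frac{F}{N-2F}\left(1+2\sqrt{\frac F{N-3F}}\right)^2.$$

Both equal $(1+o(1))F/N$ as $F/N\to0$. A fixed error $\varepsilon$ thus lets the adversaries move the network a distance of about $\varepsilon\sqrt{Fk/N}$ in $k$ steps.

### 5.3 Computing the Auxiliary Points

Suppose the consensus protocol of [1] is stopped at time $k_0$, leaving an error that is exponentially small in $k_0$. Algorithm 1 still reaches consensus, and by Theorem 4.10 and Lemma 4.4 its guaranteed radius tends to $\rho(0)$ as $k_0\to\infty$. For Algorithm 2, Corollary 4.9 shows that any remaining disagreement can cause divergence.

On the other hand, Algorithm 2 can use auxiliary points that converge slowly. Suppose each agent estimates a common vector by the mean of $k$ i.i.d. samples of finite variance. By the law of the iterated logarithm, $\varepsilon^2[k]=O(k^{-1}\log\log k)$ almost surely. Theorem 4.5 then gives the radius $\rho(0)$ for $\eta[k]=(k+1)^{-a}$ with any $a\in(0,1)$. A first-order charge would require $a<1/2$.

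## 6 Conclusion and Future Work

On $(2F+1)$-robust networks in dimension at least two, the distance filter tolerates errors in the auxiliary point up to the square root of the step-size, and no further. Adding the min-max filter makes every bounded error tolerable.

Two questions remain. We have not characterized boundedness for every adversary set, since our matching results cover maximal sets and sets that expose every regular agent. We also do not know which graph parameter governs the escape rate beyond complete graphs.

## Appendix A Additional Lemmas

*Proof of Lemma 4.4.* Monotonicity is clear. The bound $\rho(t)\ge t/L$ follows from $\langle g,x-y\rangle\le L\|x-y\|$.

On a large sphere centered at a minimizer, $f_i$ exceeds its minimum by a positive amount. By convexity, $f_i$ therefore grows at least linearly. Since $\langle g,x-y\rangle\ge f_i(x)-f_i(y)$, we obtain $\rho(t)\le B(1+t)$.

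Let $t_m\downarrow t$, and choose $(x_m,g_m)$ admissible for $\rho(t_m)$ with $\|x_m-y\|\ge\rho(t_m)-1/m$. Along a subsequence, the agent is fixed and $(x_m,g_m)$ converges. The subdifferential has a closed graph, so the limit is admissible for $\rho(t)$. This proves right-continuity.

Finally, at a minimizer $x^*$ of $f$ there are $g_i\in\partial f_i(x^*)$ with sum zero. One of them satisfies $\langle g_i,x^*-y\rangle\le0$. ∎

The next lemma is the contraction argument of [4, 6], with the gradient term included.

**Lemma A.1.** *Fix a unit vector $e$. Let $a_i[k]=\langle e,x_i[k]\rangle$ and $D[k]=\max_{\mathcal R}a_i[k]-\min_{\mathcal R}a_i[k]$. Suppose that at each of the time-steps $k,\dots,k+n-1$:*

*(a) every retained value $b$ satisfies $\min_{\mathcal R}a_i\le\langle e,b\rangle\le\max_{\mathcal R}a_i$;*

*(b) whenever sets of the form $\{v_i\in\mathcal R:a_i>\alpha\}$ and $\{v_i\in\mathcal R:a_i<\alpha'\}$ are disjoint and nonempty, a member of one of them retains the state of a regular agent outside its own set.*

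*Then $D[k+n]\le(1-\omega^n/2)D[k]+2nL\eta[k]$.*

*Proof.* Let $M$ and $m$ be the maximum and minimum at time $k$, and let $\nu=L\eta[k]$. By (a), all regular values at time $k+j$ lie in $[m-j\nu,M+j\nu]$. Consider the disjoint sets

$$\mathcal H_j=\{v_i\in\mathcal R:a_i[k+j]>M+j\nu-\omega^jD[k]/2\},$$
$$\mathcal L_j=\{v_i\in\mathcal R:a_i[k+j]<m-j\nu+\omega^jD[k]/2\}.$$

An agent that retains a regular state from outside $\mathcal H_j$ gives it weight at least $\omega$, and so is not in $\mathcal H_{j+1}$. The same holds for $\mathcal L_j$.

Since agents retain their own states, both sequences of sets are non-increasing. By (b), their total size drops at each step while both are nonempty. Hence $\mathcal H_n$ or $\mathcal L_n$ is empty, which gives the bound. ∎

## Appendix B Proof of Results in Section 4.5

Let $W_i[k]=\sum_{v_j\in\mathcal K_i[k]}w_{ij}[k]\|x_j[k]-z_i[k]\|^2$ be the variance of the retained values. Then

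$$\|z_i[k]-y\|^2+W_i[k]=\sum_{v_j\in\mathcal K_i[k]}w_{ij}[k]\,\|x_j[k]-y\|^2.\tag{6}$$

*Proof of Proposition 4.12 for general graphs.*

**Step 1: the credits.** Given $v_i$ and $k$, let $v_r$ be the witness. For $v_j\in\mathcal K_i[k]$, put $\pi(j)=j$ if $v_j$ is regular and $\pi(j)=r$ otherwise. Define $U_i[0]=0$ and

$$U_i[k+1]=\frac13\Big(W_i[k]+\sum_{v_j\in\mathcal K_i[k]}w_{ij}[k]\,U_{\pi(j)}[k]\Big).$$

With $\theta=\sqrt{3/\omega}$, every $v_j\in\mathcal K_i[k]$ satisfies

$$\|x_j[k]-z_i[k]\|\le\theta\sqrt{U_i[k+1]},\qquad\sqrt{U_{\pi(j)}[k]}\le\theta\sqrt{U_i[k+1]}.\tag{7}$$

Let $G_i[k]$ be the maximum of $(\|b-y\|^2-\|x_r[k]-y\|^2)^+$ over the Byzantine values $b$ retained by $v_i$, or zero if there are none. By (6),

$$\|z_i[k]-y\|^2+3U_i[k+1]=\sum_{v_j\in\mathcal K_i[k]}w_{ij}[k]\big(\|x_j[k]-y\|^2+U_{\pi(j)}[k]\big)\le V[k]+G_i[k].\tag{8}$$

**Step 2: credits control disagreement.** We claim that for all $v_i,v_j\in\mathcal R$ and $k\ge n$,

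$$\|x_i[k]-x_j[k]\|\le\Big(\sum_{s=1}^{n-1}\theta^s\Big)\Big(\sqrt{U_i[k]}+\sqrt{U_j[k]}\Big)+2nL\eta[k-n].\tag{9}$$

Let $\mathcal I_0=\{v_i\}$ and $\mathcal I_{s+1}=\bigcup_{v_a\in\mathcal I_s}(\mathcal K_a[k-s-1]\cap\mathcal R)$. Define $\mathcal J_s$ in the same way from $v_j$. Both sequences are non-decreasing.

If $\mathcal I_s$ and $\mathcal J_s$ are disjoint, one of them contains an agent with $2F+1$ in-neighbors outside that set. At most $F$ of these are Byzantine and at most $F$ are discarded, so that set grows at the next step. As there are only $n$ regular agents, $\mathcal I_{n-1}$ and $\mathcal J_{n-1}$ share an agent $v_a$.

Choose regular agents with indices $i=i_0,i_1,\dots,i_{n-1}=a$ such that $v_{i_{s+1}}\in\mathcal K_{i_s}[k-s-1]$. Iterating the second inequality in (7) gives $\sqrt{U_{i_s}[k-s]}\le\theta^s\sqrt{U_i[k]}$. The first inequality then gives

$$\|x_{i_s}[k-s]-x_{i_{s+1}}[k-s-1]\|\le\theta^{s+1}\sqrt{U_i[k]}+L\eta[k-n].$$

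Summing along this chain and the corresponding chain from $v_j$ proves (9).

**Step 3: paying for the gain.** Let $b$ be a Byzantine value retained by $v_i$. We have

$$\|b-x_r[k]\|\le\|b-z_i[k]\|+\|z_i[k]-x_i[k]\|+\|x_i[k]-x_r[k]\|.$$

By (7), the first two terms, as well as $\sqrt{U_i[k]}$ and $\sqrt{U_r[k]}$, are each at most $\theta\sqrt{U_i[k+1]}$. Using (9) and $2\sum_{s=1}^n\theta^s\le2n\theta^n=\sqrt{2C}$, we obtain

$$\|b-x_r[k]\|\le\Lambda_i[k]:=\sqrt{2C\,U_i[k+1]}+2nL\eta[k-n].\tag{10}$$

By (3),

$$G_i[k]\le2\varepsilon[k]\Lambda_i[k]\le U_i[k+1]+2C\varepsilon^2[k]+4nL\varepsilon[k]\eta[k-n].$$

Substituting this into (8) gives (4). ∎

*Proof of Proposition 4.12 for complete graphs with equal weights.* Split a weighted collection with mean $z$ and variance $W$ into two parts with weights $q,1-q$ and means $m_1,m_2$. The law of total variance gives

$$W\ge q(1-q)\|m_1-m_2\|^2,\qquad\text{and hence}\qquad\|m_1-z\|^2\le\frac{1-q}{q}\,W.\tag{11}$$

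Any two regular agents retain at least $N-3F$ regular states in common, and each retains at most $2F$ other values. Put $\kappa^2=2F/(N-3F)$. Comparing both averages with the mean of the common states gives

$$\|z_j[k]-z_r[k]\|\le\kappa\Big(\sqrt{W_j[k]}+\sqrt{W_r[k]}\Big)\qquad\text{for all }v_j,v_r\in\mathcal R.\tag{12}$$

Define $U_i[0]=0$ and $U_i[k+1]=aW_i[k]$, where $2a=\sqrt2\kappa/(1+\sqrt2\kappa)$.

Fix $v_i$ and $k\ge1$, let $v_r$ be the witness, and let $q\le F/(N-F)$ be the total weight on Byzantine values. If $q=0$, then (4) follows from (6), so assume $q>0$. Let $\bar b$ and $\bar x$ be the means of the retained Byzantine and regular values. Let $\bar W$ be the mean of $W_j[k-1]$ over the retained regular agents. By (6) and the first inequality in (3),

$$\|z_i[k]-y\|^2+2U_i[k+1]\le V[k]-(1-2a)W_i[k]-(1-q)a\bar W-qaW_r[k-1]+2q\varepsilon[k]\,\|\bar b-x_r[k]\|.$$

We bound $\|\bar b-\bar x\|$ by (11), and $\|\bar x-x_r[k]\|$ by (12) at time $k-1$ and Jensen's inequality. This gives

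$$q\|\bar b-x_r[k]\|\le\sqrt{\frac{q}{1-q}W_i[k]}+q\kappa\sqrt{\bar W}+q\kappa\sqrt{W_r[k-1]}+2L\eta[k-1].$$

Now apply $2\alpha\sqrt W-\gamma W\le\alpha^2/\gamma$ to each of the three variances. We obtain

$$\|z_i[k]-y\|^2+2U_i[k+1]\le V[k]+\frac{q}{1-q}\Big(\frac1{1-2a}+\frac{\kappa^2}{a}\Big)\varepsilon^2[k]+4L\varepsilon[k]\eta[k-1].$$

The expression in parentheses equals $(1+\sqrt2\kappa)^2$, and $q/(1-q)\le F/(N-2F)$. This yields (4) with the constant (2). ∎

*Proof of Lemma 4.13.* Fix $t'>t$ and $\xi>0$. Consider a large $k$ and an agent satisfying (a). We apply (5) in three cases.

- If $\|z_i[k]-y\|>\rho(t')$, then $\langle g_i[k],z_i[k]-y\rangle>t'$. Hence $V_i[k+1]\le V[k]-(t'-t)\eta[k]$.
- If $\|z_i[k]-y\|\le\rho(t')$ and $U_i[k+1]\ge\xi$, then $V_i[k+1]\le V[k]-\xi+O(\eta[k])$, and the same bound follows.
- Otherwise, $V_i[k+1]\le\rho(t')^2+2\xi$.

Including the agents that satisfy (b), we have for all large $k$

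$$V[k+1]\le\max\big\{\max\{\rho(t'),R\}^2+2\xi,\ \ V[k]-(t'-t)\eta[k]\big\}.$$

Since $\sum_k\eta[k]=\infty$, the sequence $V[k]$ is eventually at most the first entry of this maximum. Let $\xi\downarrow0$ and $t'\downarrow t$, and use Lemma 4.4. ∎

## Appendix C Proof of Theorem 4.7

**Step 1: the size of a push.** Let $\underline\lambda[k]=\inf_{j\ge k}\sigma_u^2[j]/\eta[j]$, which is positive from some time $k_0$ on. Set $\lambda[k_0]=\underline\lambda[k_0]$ and $\lambda[k+1]=\min\{\lambda[k]+1,\underline\lambda[k+1]\}$. For part (ii), take $\lambda[k]=\sigma^2/\eta[k]$ instead.

In both cases, $\lambda[k]\to\lambda_u$ and $\lambda[k+1]/\lambda[k]\to1$. Define $\delta[k]=\frac13\sqrt{\lambda[k]\eta[k]}$. Then

$$3\delta[k]\le\sigma_u[k],\qquad\frac{\delta[k+1]}{\delta[k]}\to1,\qquad\frac{\eta[k]}{\delta[k]}\to0.\tag{13}$$

The sequence $\delta[k]$ is bounded, and it tends to zero if $\lambda_u<\infty$.

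**Step 2: the attack.** To *flood* an agent, all of its Byzantine in-neighbors send values further from its auxiliary point than every regular state. A flooded agent retains only regular states and discards at most $F$ values in total. So if it has $F+1$ in-neighbors outside a set, it retains a regular state from outside that set.

Divide the time-steps from $k_0$ on into blocks of length $T$. At the first step $k$ of a block, call an exposed agent *pushed* if $p_i:=\|P(x_i[k]-y_i[k])\|\ge\delta[k]$. Its Byzantine in-neighbors send it

$$b_i=\Big(1-\frac{\delta[k]}{p_i}\Big)x_i[k]+\frac{\delta[k]}{p_i}\Big(y_i[k]+\|x_i[k]-y_i[k]\|\,u\Big).$$

All other agents are flooded at this step, and all agents are flooded during the rest of the block.

The value $b_i$ is a convex combination of two points at distance $\|x_i[k]-y_i[k]\|$ from $y_i[k]$, so it is retained. Moreover, $\|P(b_i-x_i[k])\|=\delta[k]$. From now on, $k$ denotes the start of a block.

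**Step 3: every shielded set contains a pushed agent.** Let $\Delta[k]=\operatorname{diam}\{Px_i[k]:v_i\in\mathcal R\}$. The first step of the block gives $\Delta[k+1]\le\Delta[k]+2\delta[k]+2L\eta[k]$.

During the remaining steps, robustness and flooding ensure the hypotheses of Lemma A.1 for every unit vector $e\perp u$. Since $(1-\omega^n/2)^{\lceil3\omega^{-n}\rceil}\le\exp(-3/2)<1/4$, we get

$$\Delta[k+T]\le\tfrac14\Delta[k]+\tfrac12\delta[k]+2TL\eta[k].$$

By (13), $\limsup\Delta[k]/\delta[k]\le2/3$ along the starts of blocks. Thus $\Delta[k]\le\delta[k]$ for large $k$.

Every shielded set contains exposed agents $v_i,v_j$ with $\|P(y_i[k]-y_j[k])\|\ge3\delta[k]$. For large $k$ this forces $p_i+p_j\ge2\delta[k]$, so one of the two is pushed.

**Step 4: a push gains height.** Define the height $H(x)=\langle u,x-y\rangle$, and let $m[k]=\min_{v_i\in\mathcal R}H(x_i[k])$. For a pushed agent, write $h=\langle u,x_i[k]-y_i[k]\rangle$ and $\delta=\delta[k]$. Then

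$$H(b_i)-H(x_i[k])=\frac{\delta}{p_i}\Big(\sqrt{h^2+p_i^2}-h\Big)=\frac{\delta p_i}{\sqrt{h^2+p_i^2}+h}\ge\frac{\delta p_i}{2h^++p_i}\ge\frac{\delta^2}{2h^++\delta}.$$

We have $h\le H(x_i[k])+\varepsilon[k]$, and the function $a\mapsto a+\frac{\delta^2}{2(a^++\varepsilon[k]+\delta)}$ is increasing. Therefore

$$H(b_i)\ge m[k]+\gamma,\qquad\text{where }\ \gamma:=\frac{\delta^2}{2(m[k]^++\varepsilon[k]+\delta)}.$$

**Step 5: the gain reaches every agent.** No retained value is lower than the lowest regular state. Hence $m[k+j]\ge m[k]-jL\eta[k]$ for $0\le j\le T$. For $1\le j\le n$, let

$$\mathcal Z_j=\{v_i\in\mathcal R:H(x_i[k+j])<m[k]+\omega^j\gamma-jL\eta[k]\}.$$

By Step 4, $\mathcal Z_1$ contains no pushed agent. An agent that retains a regular state from outside $\mathcal Z_j$ at time $k+j$ is not in $\mathcal Z_{j+1}$. In particular, $\mathcal Z_{j+1}\subseteq\mathcal Z_j$.

By Step 3, for large $k$ no $\mathcal Z_j$ is shielded. So a nonempty $\mathcal Z_j$ is $(F+1)$-reachable, and flooding makes it lose a member. Since $|\mathcal Z_1|\le n-1$, the set $\mathcal Z_n$ is empty. We conclude that

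$$m[k+T]\ge m[k]+\omega^n\gamma-TL\eta[k]=m[k]+T\eta[k]\left(\frac{c\,\lambda[k]}{m[k]^++\varepsilon[k]+\delta[k]}-L\right).\tag{14}$$

**Step 6: conclusion.** Fix a finite $R$ with $0<R<c\lambda_u/L-\bar\varepsilon$. For large $k$, the expression in parentheses in (14) exceeds a positive constant whenever $m[k]\le R$. The step-sizes at the starts of blocks have infinite sum, because $\eta$ is monotone. Thus $m[k]$ exceeds $R$ infinitely often.

Within any block, $m$ falls by at most $TL\eta[k]$, which tends to zero. It follows that $\liminf m\ge R$ along all time-steps. The attack does not depend on $R$, which proves (i).

In part (ii), we have $m[k]\to\infty$ by the argument just given, and $m[k]=O(\sqrt k)$ by Theorem 4.5(ii). Hence $m[k]\eta[k]\to0$. Squaring (14) gives $m^2[k+T]\ge m^2[k]+2Tc\sigma^2-o(1)$, and summing over blocks proves (ii). ∎

## Appendix D Proof of Corollaries 4.8 and 4.9

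*Proof of Corollary 4.8.* If $\mathcal S$ is shielded, then $\mathcal V\setminus\mathcal S$ is an $F$-local set containing $\mathcal A$. By maximality, $\mathcal R$ is the only shielded set.

Also $n\ge2$, since otherwise neither $\mathcal R$ nor $\mathcal A$ would be $(2F+1)$-reachable. For each $v_j\in\mathcal R$, the set $\mathcal R\setminus\{v_j\}$ is therefore $(F+1)$-reachable, and so contains an exposed agent. Hence at least two agents are exposed.

Choose exposed agents with $\|e_i-e_j\|=\chi$ and a unit vector $u\perp e_i-e_j$. Then $\sigma_u[k]=\chi\varepsilon[k]$, so $\lambda_u=\chi^2\lambda$. If $\lambda$ is finite, then $\bar\varepsilon=0$. The bounds now follow from Theorems 4.5(i) and 4.7(i), the lower bound being trivial when $\lambda=0$. ∎

*Proof of Corollary 4.9.* Suppose no shielded set holds identical auxiliary points. Choose $u$ not parallel to any nonzero difference $y_i-y_j$. Then $\sigma_u$ is a positive constant, and Theorem 4.7(i) gives divergence.

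Conversely, suppose a shielded set $\mathcal S$ holds a common point, which we take as $y$. Applying Theorem 4.5(i) with $\mathcal V\setminus\mathcal S$ regarded as Byzantine shows that the states in $\mathcal S$ stay within some distance $R$ of $y$.

Every regular agent can be reached from $\mathcal S$ along a path of regular agents. Otherwise, the unreachable ones would form a shielded set disjoint from $\mathcal S$, contradicting robustness.

Let $M[k]=\max_{\mathcal R}\|x_i[k]-y\|$ and $K=2\max_{\mathcal R}\|y_i-y\|+L\eta[0]$. If $v_j$ is a regular in-neighbor of $v_i$, then $v_i$ retains a value at least as close to $y_i$ as $x_j[k]$, namely $x_j[k]$ or its own state. With Lemma 4.11, this gives

$$\|x_i[k+1]-y\|\le\omega\|x_j[k]-y\|+(1-\omega)M[k]+K.$$

Let $M^*$ be the maximum of $M[k]$ over a finite horizon, and suppose it is attained at a time $k\ge n$. Within the horizon, the deficits $d_i[k]=M^*-\|x_i[k]-y\|$ satisfy $d_j[k]\le(d_i[k+1]+K)/\omega$.

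Follow a path of length less than $n$ backwards from the maximizing agent to $\mathcal S$. This gives $M^*-R\le nK\omega^{-n}$, a bound that does not depend on the horizon. ∎

## Appendix E Proof of Theorem 4.10

*Part (i).* We verify the hypotheses of Lemma A.1 for the $\ell$-th coordinate vector. At most $F$ values received by an agent exceed all regular states in that coordinate, and the min-max filter removes those that survive the distance filter. The same holds from below. This proves (a).

For (b), robustness gives an agent in one of the two sets with at least $2dF+1$ regular in-neighbors outside its set. Suppose it lies in the upper set, the other case being symmetric. These neighbors have smaller $\ell$-th components than the agent, so the upper test in coordinate $\ell$ marks none of them. The distance filter and the other $2d-1$ tests remove at most $2dF$ values. Hence one of these neighbors is retained.

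Lemma A.1 and Assumption 4.2 now give $\limsup_kD[k]/\eta[k]\le4nL\omega^{-n}$ in each coordinate. This proves the consensus claim.

By (a), every retained value lies in the bounding box of the regular states. Hence, in (3),

$$\|b-x_r[k]\|\le\big(4nL\sqrt d\,\omega^{-n}+o(1)\big)\eta[k].$$

By (3) and (6), condition (a) of Lemma 4.13 holds with zero credits and $t=4nL\sqrt d\,\omega^{-n}\bar\varepsilon$. The bound follows.

*Part (ii).* Use the credits for general graphs from Appendix B. If $G_i[k]\le U_i[k+1]$, then (8) gives condition (a) of Lemma 4.13 with $t=0$.

Otherwise, $U_i[k+1]<G_i[k]\le2\varepsilon[k]\Lambda_i[k]$. By the definition of $\Lambda_i[k]$ in (10), this implies

$$\sqrt{U_i[k+1]}\le2\sqrt{2C}\,\bar\varepsilon+o(1),\qquad\Lambda_i[k]\le4C\bar\varepsilon+o(1).$$

Since $G_i[k]>0$, some retained Byzantine value $b$ is further from $y$ than $x_r[k]$ is, but no further from $y_i[k]$. On the real line, this places the midpoint of $b$ and $x_r[k]$ between $y$ and $y_i[k]$.

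By (7) and (10), $b$ is within $\Lambda_i[k]/2$ of both $z_i[k]$ and this midpoint. Therefore $|z_i[k]-y|\le\varepsilon[k]+\Lambda_i[k]$, and

$$\sqrt{V_i[k+1]}\le\big(1+4C+2\sqrt{2C}\big)\bar\varepsilon+o(1)\le8C\bar\varepsilon+o(1).$$

This is condition (b) of Lemma 4.13 with $R=8C\bar\varepsilon$, and the lemma completes the proof. ∎
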